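\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Adaptive Prescribed-Time Stabilization for Parameter-Varying Strict-Feedback Systems Under a Corrected Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye and Song proposed an adaptive controller intended to drive both the state and the input of a strict-feedback system to zero at a prescribed time. The system has smooth nonlinearities vanishing at the origin, unknown bounded time-varying parameters, and an input gain with known sign and known lower bound. We give a short, self-contained proof of their main theorem, for the same systems and the same control law, with one correction: the last feedback gain is required to exceed a larger, explicit threshold. This threshold is independent of the nonlinearities, the unknown parameters and the initial state. Some correction is unavoidable, since second-order examples satisfying the original gain conditions produce an unbounded input or an unbounded update law. Convergence of the state and of the estimates is proved under the original conditions. The proof rests on the observation that one monotone estimate controls the total variation of the feedback-path estimates, which reduces the analysis to a scalar linear differential inequality.
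\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{rescribed}-time control asks for convergence at an instant $T$ chosen by the designer, whatever the initial state. Song, Wang, Holloway and Krstic \cite{SWHK} achieved this for systems in normal form by scaling the state with a function that blows up at $T$. Later designs use time-varying dilations \cite{CUB}, a change of time scale with dynamic high gain \cite{KK}, or adaptive backstepping with the gain $1/(T-t)$ \cite{HNL}. Since the feedback gain is unbounded, the delicate point is to show that the input stays bounded.

Hua, Ning and Li \cite{HNL} treated strict-feedback systems with constant unknown parameters and known input gain. Ye and Song \cite{YS} allowed the parameters and the input gain to be unknown and time-varying, combining tuning functions \cite{KKK} with the congelation of variables of Chen and Astolfi \cite{CA}. Their proof passes to an infinite time axis and builds a Lyapunov function in two recursive passes. It then applies Barbalat's lemma, followed by a nested induction based on L'Hospital's rule. Other controllers have since been given for event-triggered inputs \cite{NHLM} and unknown control directions \cite{HLLN}, and \cite{Kuang} gives conditions that exclude convergence before $T$. We know of no other proof for the controller of \cite{YS}. All our statements about it refer to the arXiv version; we have not examined the text of the journal version \cite{YSj}.

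The main theorem of \cite{YS} cannot be proved with the gain conditions given there, because it is false under them. This paper repairs the statement and simplifies the proof. Its contributions are as follows.
\begin{itemize}
\item Under the original gain conditions, we prove that the state tends to zero and that all estimates converge. This part needs only that the last gain $k_n$ be positive.
\item When $k_n$ exceeds an explicit threshold, we prove every conclusion of \cite[Theorem 1]{YS}, together with convergence rates. The class of plants, the control law, the conditions on the other gains and the information available to the designer are unchanged.
\item We show that the claims about the input and about the update law for the input gain can fail under the original condition on $k_n$.
\end{itemize}

The controller and the form of the Lyapunov function are due to \cite{YS}. The cancellation of tuning functions comes from \cite{KKK}, and the sign argument for the input gain from \cite{CA}. Gaining one power of $T-t$ at a time is the strategy of \cite{YS}, whose analysis draws on \cite{HNL}, and scaling by descending powers is standard; see, e.g., \cite{CUB}. Our simplification comes from two facts. First, the update laws are integrable, and this can be seen before the state is known to be bounded. Second, in scaled coordinates the singular part of each virtual control is linear with constant coefficients. One Gronwall estimate then replaces the change of time, Barbalat's lemma and L'Hospital's rule.

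Section II states the problem and two elementary lemmas. Section III describes the controller and its structure. Section IV contains the main theorem and its proof, Section V the counterexamples, and Section VI the conclusions. The lemmas are proved in the appendices.

\textit{Notations:} We write $s=T-t$ and $\mu=1/s$, so that $\dot\mu=\mu^2$. The Euclidean norm is $\|\cdot\|$, smooth means $\mathcal C^\infty$, and $\underline x_i=[x_1,\dots,x_i]^\top$. Limits are taken as $t\to T$. Differential equations and inequalities hold almost everywhere. Empty sums are $0$ and empty products are $1$.

\section{Problem Formulation and Some Preliminaries}
\subsection{Problem Formulation}
The plant is
\begin{equation}\label{plant}
\dot x_i=x_{i+1}+\phi_i^\top(\underline x_i)\theta(t)\quad(i<n),\qquad
\dot x_n=b(t)u+\phi_n^\top(\underline x_n)\theta(t),
\end{equation}
where the known maps $\phi_i:\mathbb R^i\to\mathbb R^q$ are smooth and $\phi_i(0)=0$. No growth condition is imposed. The assumptions are those of \cite{YS}.

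\begin{assumption}\label{A1}
The function $\theta$ is piecewise continuous, and $\delta=\sup_t\|\theta(t)\|$ is finite but unknown.
\end{assumption}

\begin{assumption}\label{A2}
The gain $b$ has a known constant sign $\sigma$, and $|b(t)|\ge\underline b$ for a known $\underline b>0$.
\end{assumption}

So that solutions are defined, $b$ is understood to be locally integrable on $[0,T)$. No upper bound on $|b|$ is used.

\subsubsection*{\textbf{Control Objective}}
The conclusions of \cite[Theorem 1]{YS} are that, for every initial state,
\begin{itemize}
\item[O1)] the closed-loop signals are bounded on $[0,T)$;
\item[O2)] $x\to0$ and $u\to0$;
\item[O3)] the three parameter estimates have bounded derivatives and finite limits.
\end{itemize}

\subsection{Useful Lemmas}
Fix $\varepsilon>0$. For a scalar $z$ and a scalar or vector $w$, define the smooth function
\[
h(z,w)=\frac{z\|w\|^2}{\sqrt{z^2\|w\|^2+\varepsilon^2}}.
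\]
The following two lemmas are standard.

\begin{lemma}\label{Lh}
We have $|h(z,w)|\le\|w\|$, $\;zh(z,w)\ge0$, and $|z|\,\|w\|\le zh(z,w)+\varepsilon$.
\end{lemma}

\begin{lemma}\label{LG}
Let $M\ge0$ be locally absolutely continuous on $[0,T)$ and satisfy $\dot M\le(m-\lambda\mu)M+\mu f$, where $\lambda>0$, $m\ge0$ is integrable on $[0,T)$, and $f\ge0$ is continuous and bounded. Then
\[
M(t)\le e^{\int_0^Tm}\Big[M(0)(s/T)^\lambda+\lambda^{-1}\sup f\Big].
\]
If $f\to0$, then $M\to0$.
\end{lemma}
\textit{Proofs:} see Appendix I. \hfill$\blacksquare$

\section{Prescribed-Time Control Design}
\subsection{The Control Law}
The controller has three estimates $\hat\theta\in\mathbb R^q$ and $\hat\delta,\hat\rho\in\mathbb R$. Its design parameters satisfy
\begin{equation}\label{design}
k_i>n-i+1\ \ (i<n),\quad k_n>0,\quad \Gamma\succ0,\quad \gamma_\delta,\gamma_\rho>0,\quad \hat\delta(0)\ge0,\quad \sigma\hat\rho(0)>0.
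\end{equation}
We merge the first two estimates, so that one family of tuning functions suffices. Put
\[
\eta=\begin{bmatrix}\hat\theta\\ \hat\delta\end{bmatrix},\qquad G=\operatorname{diag}(\Gamma,\gamma_\delta),\qquad
D=\frac{\partial}{\partial t}+\sum_{j<n}x_{j+1}\frac{\partial}{\partial x_j}.
\]
Starting from $\alpha_0=z_0=0$, define for $i=1,\dots,n$ the following functions of $(\underline x_i,\eta,t)$:
\begin{equation}\label{rec}
\begin{gathered}
z_i=x_i-\alpha_{i-1},\qquad
w_i=\sum_{j\le i}\frac{\partial z_i}{\partial x_j}\phi_j,\qquad
\omega_i=\begin{bmatrix}w_i\\ h(z_i,w_i)\end{bmatrix},\qquad
J_i=\frac{\partial\alpha_{i-1}}{\partial\eta},\\
\chi_i=\sum_{j\le i}z_jJ_iG\omega_j+\sum_{j<i}z_jJ_jG\omega_i,\qquad
g_i=z_{i-1}+\omega_i^\top\eta-\chi_i,\\
\alpha_i=-k_i\mu z_i+D\alpha_{i-1}-g_i.
\end{gathered}
\end{equation}
Here $J_i$ is a row vector. With $\Psi=z_{n-1}+w_n^\top\hat\theta-D\alpha_{n-1}-\chi_n$, the input and the update laws are
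\begin{equation}\label{ctrl}
\begin{gathered}
u=\hat\rho\bar u,\qquad \bar u=-k_n\mu z_n-\hat\delta\,h(z_n,w_n)-h(z_n,\Psi),\\
\dot\eta=G\sum_{i\le n}\omega_iz_i,\qquad \dot{\hat\rho}=-\gamma_\rho\sigma z_n\bar u.
\end{gathered}
\end{equation}
Written out in the components of $\eta$, this is the controller of \cite[Table I]{YS}. (The factor $\gamma_\delta$ in $\dot{\hat\delta}$ appears in their derivation and in the left column of that table, but is omitted in the right column.) The function $\alpha_n$ is auxiliary and satisfies $\bar u-\alpha_n=\Psi-h(z_n,\Psi)$.

\subsection{System Reparameterization}
Set $z=[z_1,\dots,z_n]^\top$ and $z_{n+1}=bu-\alpha_n$. By the chain rule,
\begin{equation}\label{err}
\dot z_i=-k_i\mu z_i+z_{i+1}+e_i,\qquad e_i=w_i^\top\theta-g_i-J_i\dot\eta\qquad(i\le n).
\end{equation}
We measure the first $i$ errors by the scaled vector
\[
\zeta_i=[\mu^{i-1}z_1,\ \dots,\ \mu z_{i-1},\ z_i]^\top,\qquad\text{so that}\qquad
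\zeta_{i+1}=[\mu\zeta_i^\top,\ z_{i+1}]^\top\quad(i<n).
\]
Let $\mathcal S_i$ be the set of functions of $(x,\eta,t)$ that can be written as $F(\zeta_i,\eta,s)$, where $F$ is smooth on all of $\mathbb R^i\times\mathbb R^{q+1}\times\mathbb R$ and $F(0,\cdot,\cdot)=0$. A vector belongs to $\mathcal S_i$ if its entries do. Since $F$ is smooth at $s=0$ as well, the mean value theorem shows that every $f\in\mathcal S_i$ satisfies
\begin{equation}\label{lin}
|f|\le C\|\zeta_i\|\quad\text{for $t\in[0,T)$ and $(\zeta_i,\eta)$ in a bounded set,}
\end{equation}
with $C$ depending on $f$ and on that set.

Define constants $c_{ij}$ by
\begin{equation}\label{cij}
c_{i0}=0,\qquad c_{ii}=k_1+\dots+k_i,\qquad
c_{i+1,j}=c_{i,j-1}+(i+1-j-k_j)c_{ij}\quad(1\le j\le i).
\end{equation}

\begin{lemma}\label{LS}
For $i=1,\dots,n$, we have $x_i,w_i,J_i,g_i\in\mathcal S_i$ and
\begin{equation}\label{struct}
\alpha_i+\sum_{j\le i}c_{ij}\mu^{i+1-j}z_j\in\mathcal S_i.
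\end{equation}
In particular, $\alpha_i\in\mu\mathcal S_i$.
\end{lemma}
\textit{Proof:} see Appendix II. \hfill$\blacksquare$

\subsection{Feedback Gain Design}
Put $a_j=k_j-(n-j+1)>0$ for $j<n$, and
\begin{equation}\label{kappa}
K=k_n\underline b\,|\hat\rho(0)|,\qquad
\kappa=1+\sum_{j<n}\Big(k_j+\frac{|c_{nj}|}{a_j\cdots a_{n-1}}\Big).
\end{equation}
The condition on $k_n$ in \cite{YS} is $K>1$. We replace it by $K>\kappa$. The number $\kappa$ depends only on $n$ and $k_1,\dots,k_{n-1}$, so the designer can always meet this condition by choosing $k_n$ last.

\section{Main Results \& Stability Analysis}
\subsection{Main Theorem}
\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and apply the controller \eqref{design}--\eqref{ctrl} to \eqref{plant}. For every $x(0)\in\mathbb R^n$ the solution exists on $[0,T)$, and the following hold.
\begin{itemize}
\item[1)] The signals $x$, $z$, $w_1,\dots,w_n$, $\alpha_1,\dots,\alpha_{n-1}$, $\dot{\hat\theta}$ and $\dot{\hat\delta}$ are bounded and tend to zero. The estimates $\hat\theta,\hat\delta,\hat\rho$ are bounded and have finite limits.
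\item[2)] If $K>\kappa$, then $\Psi$, $\bar u$, $u$ and $\dot{\hat\rho}$ are also bounded and tend to zero, so O1)--O3) hold. Moreover, there is $\lambda>0$ such that, for each $R>0$ and some constant $C_R$,
\begin{equation}\label{rate}
|x_i(t)|\le C_R\|x(0)\|\,s^{n+1-i+\lambda},\qquad |u(t)|\le C_R\|x(0)\|\,s^{\lambda}
\end{equation}
whenever $\|x(0)\|\le R$.
\end{itemize}
\end{theorem}

As in \cite{YS}, the limits of the estimates need not identify any parameter. For instance, if $x(0)=0$, the estimates never move.

\begin{corollary}\label{cor}
Under the hypotheses of part 2), with the initial estimates fixed, there is a class $\mathcal{KL}$ function $\varrho$ such that $\|x(t)\|\le\varrho(\|x(0)\|,\mu(t))$. This is prescribed-time global stability in the sense of \cite[Definition 1]{YS}.
\end{corollary}

\begin{remark}
For $n=1$ we have $\kappa=1$, which is the original condition. For $n=2$ we have $\kappa=1+k_1+k_1(k_1-1)/(k_1-2)$. The threshold is sufficient, and we do not claim that it is optimal. In the third-order simulation of \cite{YS}, $\kappa=45.5$ and $K=7.2$, so that particular tuning is covered by part 1) only.
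\end{remark}

\subsection{Stability Analysis}
\subsubsection*{\textbf{Proof of Theorem \ref{main}}}
Let $\|x(0)\|\le R$. The letter $C$ denotes constants that depend only on $R$, the plant and the design, including the initial estimates.

\textit{Step 1: The errors are bounded and the update laws are integrable.}
Consider the maximal solution in $[0,T)$. By Lemma \ref{Lh}, $\hat\delta$ is nondecreasing, hence nonnegative, and so $z_n\bar u\le-k_n\mu z_n^2$. It follows that $\sigma\hat\rho=|\hat\rho|$ is nondecreasing and that
\begin{equation}\label{sign}
z_nbu\le\underline b\,|\hat\rho|\,z_n\bar u\le-K\mu z_n^2.
\end{equation}
Let $\tilde\eta=[0,\dots,0,\delta]^\top-\eta$ and
\[
V=\frac12\|z\|^2+\frac12\tilde\eta^\top G^{-1}\tilde\eta+\frac{(1-\underline b|\hat\rho|)^2}{2\gamma_\rho\underline b}.
\]
Differentiate along \eqref{err}. The products $z_iz_{i+1}$ with $i<n$ cancel. The sums $\sum_iz_i\chi_i$ and $\sum_iz_iJ_i\dot\eta$ also cancel, since both equal $\sum_{i,j}z_iz_jJ_iG\omega_j$. What remains is
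\[
\dot V=-\mu\sum_ik_iz_i^2+\sum_iz_i\big(w_i^\top\theta-\delta h(z_i,w_i)\big)
+z_n\big(bu-\underline b|\hat\rho|\bar u\big)+z_n\big(\Psi-h(z_n,\Psi)\big).
\]
Lemma \ref{Lh} and \eqref{sign} give
\begin{equation}\label{dV}
\dot V\le-\mu\sum_ik_iz_i^2+(n\delta+1)\varepsilon.
\end{equation}
Since $T$ is finite, $z$, $\eta$, $\hat\rho$ and $\int_0^t\mu z_n^2$ are bounded by $C$. By \eqref{rec}, $x$ is a continuous function of $(z,\eta,t)$ for $t<T$, so the solution exists on all of $[0,T)$.

Lemma \ref{Lh} also shows that $\dot{\hat\delta}$ dominates the whole of $\dot\eta$:
\begin{equation}\label{key}
\|\dot\eta\|\le2\|G\|\sum_i|z_i|\,\|w_i\|\le2\|G\|\big(\dot{\hat\delta}/\gamma_\delta+n\varepsilon\big).
\end{equation}
As $\hat\delta$ is bounded, the function $m=1+\|\dot\eta\|$ satisfies $\int_0^Tm\le C$. Hence $\eta$ converges. So does $\hat\rho$, being monotone and bounded.

\textit{Step 2: The scaled errors are bounded.}
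Fix $\lambda>0$ smaller than every $a_j$, and put $p_j=\prod_{l=j}^{n-1}(a_l-\lambda)$ for $j\le n$. If $K>\kappa$, take $\lambda$ so small that also
\begin{equation}\label{lam}
1+\sum_{j<n}\big(k_j+|c_{nj}|/p_j\big)-K\le-\lambda.
\end{equation}
Suppose that $\|\zeta_i\|\le C$ for some $i\le n$; Step 1 gives this for $i=1$. Define
\[
y_j=p_j\mu^{i+1-j}|z_j|\quad(j\le n),\qquad M_i=\max_{j\le i}y_j.
\]
Then $M_i$ and $\mu\|\zeta_i\|$ agree up to constant factors. For $j\le i$ we have $\|\zeta_j\|\le s^{i-j}\|\zeta_i\|\le C$, so Lemma \ref{LS} and \eqref{lin} give
\[
|e_j|\le Cm\|\zeta_j\|\le Cm\,s^{i+1-j}M_i.
\]
Since $i+1-j-k_j\le-a_j$, equation \eqref{err} yields
\begin{equation}\label{dy}
\dot y_j\le-a_j\mu y_j+(a_j-\lambda)\mu y_{j+1}+CmM_i\qquad(j\le i,\ j<n).
\end{equation}
At almost every time, $\dot M_i=\dot y_j$ for an index $j\le i$ with $y_j=M_i$. If $j<i$, then $y_{j+1}\le M_i$, and the right side of \eqref{dy} is at most $(Cm-\lambda\mu)M_i$. If $j=i<n$, then $y_{j+1}=p_{i+1}|z_{i+1}|$. Therefore
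\begin{equation}\label{dM}
\dot M_i\le(Cm-\lambda\mu)M_i+C\mu|z_{i+1}|\qquad(i<n).
\end{equation}
Lemma \ref{LG} gives $M_i\le C$, and thus $\|\zeta_{i+1}\|\le C$. By induction, $\|\zeta_n\|\le C$.

\textit{Step 3: The state converges.}
Insert \eqref{struct} for $i=n$ into the last equation of \eqref{err}. By \eqref{lin} and \eqref{sign},
\begin{equation}\label{dzn}
\frac{d|z_n|}{dt}\le\Big(\sum_{j<n}k_j-K\Big)\mu|z_n|+\sum_{j<n}|c_{nj}|\mu^{n+1-j}|z_j|+Cm\|\zeta_n\|.
\end{equation}
The right side is at most $C(\mu+m)$. Hence the derivative of $|z_n|^3$ is bounded above by the integrable function $C(\mu z_n^2+m)$, and so the nonnegative function $|z_n|^3$ has a limit. The limit is zero, because $\int_0^T\mu z_n^2<\infty$ while $\int_0^T\mu=\infty$. If $n>1$, then \eqref{dM} and Lemma \ref{LG} give $M_{n-1}\to0$. Thus $\zeta_n\to0$, and so $\zeta_i\to0$ for every $i$. Part 1) now follows from Lemma \ref{LS}, \eqref{lin}, the first inequality in \eqref{key}, and $\alpha_i=x_{i+1}-z_{i+1}$.

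\textit{Step 4: The input converges.}
Let $K>\kappa$ and take $i=n$ in Step 2, so that $y_n=\mu|z_n|$. Where $y_n=M_n$, inequalities \eqref{dzn} and \eqref{lam} give $\dot y_n\le(Cm-\lambda\mu)M_n$. Where the maximum is attained at some $j<n$, \eqref{dy} gives the same bound for $\dot y_j$. Hence $\dot M_n\le(Cm-\lambda\mu)M_n$, and Lemma \ref{LG} gives
\[
\mu\|\zeta_n\|\le CM_n(0)s^\lambda\le C\|x(0)\|s^\lambda.
\]
For the last inequality, note that at $t=0$ the map $x\mapsto z$ is a smooth bijection, and that it fixes the origin because $x_i\in\mathcal S_i$.

Finally, $\Psi=-\alpha_n-k_n\mu z_n-\hat\delta h(z_n,w_n)$. Lemmas \ref{Lh} and \ref{LS} therefore give
\[
|\Psi|+|\bar u|\le C\mu\|\zeta_n\|,\qquad |x_i|\le Cs^{n-i}\|\zeta_n\|.
\]
Since $\hat\rho$ and $z_n$ are bounded, part 2) follows from \eqref{ctrl}. \hfill$\blacksquare$

\subsubsection*{\textbf{Proof of Corollary \ref{cor}}}
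We have $s\le(1+T)/(1+\mu)$. So \eqref{rate} gives $\|x(t)\|\le B(\|x(0)\|)\,\|x(0)\|/(1+\mu)$ for some nondecreasing function $B$, which can be enlarged to be continuous and increasing. Take $\varrho(r,v)=B(r)r/(1+v)$. \hfill$\blacksquare$

\section{Examples}
We show that $K>\kappa$ cannot be replaced by $K>1$. Both examples use the double integrator: $n=2$, $\phi_1=\phi_2=0$, $\theta=0$ and $b=\underline b=1$. Take $T=1$, $k_1=3$ and $x(0)=[0,1]^\top$. Then $\eta$ is constant, $z_2=x_2+3\mu x_1$, and
\[
\begin{gathered}
\dot z_1=-3\mu z_1+z_2,\qquad \dot z_2=u+3\mu z_2-6\mu^2z_1,\\
u=-\hat\rho\big(k_2\mu z_2+h(z_2,\Psi)\big),\qquad \Psi=z_1+3\mu z_2-6\mu^2z_1.
\end{gathered}
\]
The gain conditions of \cite{YS}, namely $k_1>2$ and $K>1$, hold in both examples.

\subsection*{Example 1: An Unbounded Input}
Let $k_2=2$, $\hat\rho(0)=1$, $\gamma_\rho=0.01$ and $\varepsilon=0.1$, so that $K=2$. Integrating \eqref{dV} gives $(\hat\rho-1)^2\le0.012$, whence $1\le\hat\rho\le1.2$.

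Suppose that $u$ is bounded. Since $x\to0$ by part 1) of Theorem \ref{main}, we get $x_2=O(s)$ and $x_1=O(s^2)$. Hence $y=[\mu^2z_1,\ \mu z_2]^\top$ and $\Psi$ are bounded. Moreover, $u=-r(t)y_2$, where
\[
r=\hat\rho\Big(2+\frac{s\Psi^2}{\sqrt{z_2^2\Psi^2+\varepsilon^2}}\Big)\to r_*\in[2,\,2.4],
\qquad\text{and}\qquad
\dot y=\mu\begin{bmatrix}-1&1\\-6&4-r\end{bmatrix}y.
\]
The limit $A$ of this matrix has trace $3-r_*>0$ and determinant $2+r_*>0$. Thus $-A$ is Hurwitz, and $PA+A^\top P=2I$ for some $P\succ0$. For $t$ near $T$ it follows that
\[
\frac{d}{dt}\,y^\top Py\ge\mu\|y\|^2\ge\frac{\mu}{\|P\|}\,y^\top Py.
\]
The vector $y$ never vanishes, as it solves a linear homogeneous equation with $y(0)\ne0$. Since $\int_0^T\mu=\infty$, we obtain $\|y\|\to\infty$, a contradiction. So $u$ is unbounded, and O1) and O2) fail.

\subsection*{Example 2: An Unbounded Update Law}
Let $\hat\rho(0)=\nu=10^{-3}$, $k_2=1500$ and $\gamma_\rho=10^{-11}$, with any $\varepsilon>0$. Then $K=3/2$. For $y=[\mu^{3/2}z_1,\ \mu^{1/2}z_2]^\top$ we have
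\begin{equation}\label{ex2}
s\dot y_1=-\tfrac32y_1+y_2,\qquad s\dot y_2=-6y_1+2y_2+d,\qquad d=s^{1/2}u+\tfrac32y_2,
\end{equation}
and $s^{1/2}|h(z_2,\Psi)|\le s^{1/2}|\Psi|\le7\|y\|$. The form $Q=6y_1^2-\frac72y_1y_2+y_2^2$ equals $1$ at $t=0$ and satisfies
\[
\|y\|^2\le3Q,\qquad s\dot Q=\tfrac12Q+\big(2y_2-\tfrac72y_1\big)d.
\]
As long as $\hat\rho\le\nu+\nu^2$, we have $|d|\le9\nu\|y\|$, so $|s\dot Q-Q/2|\le135\nu Q\le Q/4$. On that interval, therefore,
\[
\mu^{1/4}\le Q\le\mu^{3/4},\qquad \dot{\hat\rho}\le1507\gamma_\rho\|y\|^2\le4521\gamma_\rho\mu^{3/4}.
\]
Since $\int_0^1\mu^{3/4}=4$, the increase of $\hat\rho$ on that interval is less than $\nu^2/2$. By continuity the interval is all of $[0,1)$, and so $Q\to\infty$. If $y_2$ were bounded, the first equation in \eqref{ex2} would make $y_1$ bounded too. Hence $y_2$ is unbounded, and so is $\dot{\hat\rho}\ge\gamma_\rho k_2y_2^2$. Thus O3) fails.

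\begin{remark}
The terms $\mu^{n+1-j}z_j$ in \eqref{dzn} have the same order as the feedback $K\mu z_n$. The design of \cite{HNL} cancels them. The law \eqref{ctrl} does not, since $h(z_n,\Psi)$ is much smaller than $\Psi$ when $|z_n\Psi|\ll\varepsilon$. The proof in \cite{YS} puts these terms into a remainder and treats that remainder as tending to zero, which is the step that fails.
\end{remark}

\section{Conclusions}
All conclusions of the main theorem of \cite{YS} hold once the condition $K>1$ is replaced by $K>\kappa$, and the original condition is insufficient already for a double integrator. The state and the estimates converge without this change. The proof consists of one Lyapunov computation, the bound \eqref{key}, a structural lemma and a scalar comparison argument. We have not determined the smallest admissible threshold for $K$.

\appendices
\renewcommand{\thesection}{\Roman{section}}
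\section{Proofs of Lemmas \ref{Lh} and \ref{LG}}
The first two claims of Lemma \ref{Lh} are immediate. For the third, put $v=|z|\,\|w\|$ and note that $zh(z,w)\ge v^2/(v+\varepsilon)\ge v-\varepsilon$.

For Lemma \ref{LG}, the derivative of $\mu^\lambda M\exp(-\int_0^tm)$ is at most $\mu^{1+\lambda}f$. Integration gives
\[
M(t)\le e^{\int_0^Tm}\Big[M(0)(s/T)^\lambda+s^\lambda\int_0^t\mu^{1+\lambda}f\Big],
\]
and $s^\lambda\int_0^t\mu^{1+\lambda}\le1/\lambda$. Starting at a time $t_0$ instead of $0$ gives $\limsup M\le\lambda^{-1}e^{\int_0^Tm}\sup_{[t_0,T)}f$, which proves the last claim. \hfill$\blacksquare$

\section{Proof of Lemma \ref{LS}}
The set $\mathcal S_i$ is closed under sums, under multiplication by smooth functions of $(\zeta_i,\eta,s)$, and under substitution into smooth maps that vanish at the origin. If $\xi$ denotes the first $i$ entries of $\zeta_{i+1}$, then $\zeta_i=s\xi$. So a smooth function of $(\zeta_i,\eta,s)$ is also a smooth function of $(\zeta_{i+1},\eta,s)$. If in addition $F(0,\cdot,\cdot)=0$, then
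\[
\mu F(\zeta_i,\eta,s)=\int_0^1F_\zeta(vs\xi,\eta,s)\,\xi\,dv.
\]
Consequently,
\begin{equation}\label{incl}
\mathcal S_j\subset\mathcal S_i\quad\text{and}\quad\mu^{i-j}\mathcal S_j\subset\mathcal S_i\qquad(j\le i).
\end{equation}
In particular, by \eqref{rec}, $g_i\in\mathcal S_i$ as soon as $w_j,J_j\in\mathcal S_j$ for all $j\le i$. Also, multiplying \eqref{struct} by $s$ shows that it implies $\alpha_i\in\mu\mathcal S_i$.

For $i=1$ the lemma holds, because $x_1=z_1$, $w_1=\phi_1(z_1)$, $J_1=0$ and $\alpha_1+k_1\mu z_1=-g_1$. Assume that it holds up to some $i<n$. Write $\alpha_i=\mu F(\zeta_i,\eta,s)$ with $F(0,\cdot,\cdot)=0$, and let $F_j$ be the derivative of $F$ in the $j$th entry of $\zeta_i$. By \eqref{incl}, $x_{i+1}=z_{i+1}+\alpha_i\in\mathcal S_{i+1}$, and hence $\phi_{i+1}\in\mathcal S_{i+1}$. The chain rule gives
\[
w_{i+1}=\phi_{i+1}-\sum_{j\le i}F_j\,\mu^{i+1-j}w_j,\qquad
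J_{i+1}=\mu F_\eta-\sum_{j\le i}F_j\,\mu^{i+1-j}J_j.
\]
Since $F_\eta\in\mathcal S_i$, both belong to $\mathcal S_{i+1}$ by \eqref{incl}. So does $g_{i+1}$.

It remains to prove \eqref{struct} for $i+1$. For $j\le i$, \eqref{rec} gives $Dz_j=-k_j\mu z_j+z_{j+1}-g_j$, and thus
\begin{equation}\label{Dz}
D(\mu^lz_j)=(l-k_j)\mu^{l+1}z_j+\mu^lz_{j+1}-\mu^lg_j.
\end{equation}
Taking $l=i-j$ shows that $D\zeta_i\in\mathcal S_{i+1}$. Since $D\eta=0$ and $Ds=-1$, the chain rule gives $D\mathcal S_i\subset\mathcal S_{i+1}$. Now apply $D$ to \eqref{struct}, and use \eqref{Dz} with $l=i+1-j$, for which $\mu^lg_j\in\mathcal S_{i+1}$. The result is
\[
D\alpha_i+\sum_{j\le i}c_{ij}\Big[(i+1-j-k_j)\mu^{i+2-j}z_j+\mu^{i+1-j}z_{j+1}\Big]\in\mathcal S_{i+1}.
\]
Substitute $D\alpha_i=\alpha_{i+1}+k_{i+1}\mu z_{i+1}+g_{i+1}$ and collect terms using \eqref{cij}. This gives \eqref{struct} for $i+1$. \hfill$\blacksquare$

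\begin{thebibliography}{99}
\bibitem{SWHK} Y. Song, Y. Wang, J. Holloway, and M. Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol. 83, pp. 243--251, 2017.
\bibitem{CUB} Y. Chitour, R. Ushirobira, and H. Bouhemou, ``Stabilization for a perturbed chain of integrators in prescribed time,'' \emph{SIAM J. Control Optim.}, vol. 58, no. 2, pp. 1022--1048, 2020.
\bibitem{KK} P. Krishnamurthy and F. Khorrami, ``Prescribed-time regulation of nonlinear uncertain systems with unknown input gain and appended dynamics,'' arXiv:2108.03736, 2021.
\bibitem{HNL} C. Hua, P. Ning, and K. Li, ``Adaptive prescribed-time control for a class of uncertain nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 67, no. 11, pp. 6159--6166, 2022.
\bibitem{YS} H. Ye and Y. Song, ``Robust adaptive prescribed-time control for parameter-varying nonlinear systems,'' arXiv:2210.12706, 2022.
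\bibitem{KKK} M. Krsti\'c, I. Kanellakopoulos, and P. V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. New York: Wiley, 1995.
\bibitem{CA} K. Chen and A. Astolfi, ``Adaptive control for systems with time-varying parameters,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 5, pp. 1986--2001, 2021.
\bibitem{NHLM} P. Ning, C. Hua, K. Li, and R. Meng, ``Event-triggered adaptive prescribed-time control for nonlinear systems with uncertain time-varying parameters,'' \emph{Automatica}, vol. 157, art. 111229, 2023.
\bibitem{HLLN} C. Hua, H. Li, K. Li, and P. Ning, ``Adaptive prescribed-time stabilization of uncertain nonlinear systems with unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol. 69, no. 6, pp. 3968--3974, 2024.
\bibitem{Kuang} J. Kuang, ``Sufficient conditions for exact convergence time in prescribed-time control,'' arXiv:2610.30147, 2026.
\bibitem{YSj} H. Ye and Y. Song, ``Prescribed-time control for time-varying nonlinear systems: A temporal scaling based robust adaptive approach,'' \emph{Syst. Control Lett.}, 2023.
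\end{thebibliography}

\end{document}
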